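# When Selection Precedes Intervention: Distributional Equivalence and Causal Discovery Beyond the Markov Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery from experiments whose subjects are selected before they are treated. For soft interventions with unknown targets, Dai et al. (2025) characterized Markov equivalence in this setting and gave a sound algorithm. Markov equivalence has a blind spot: even a complete algorithm for it cannot identify any causal edge into an ancestor of the selection. We show that the distributions themselves reveal such edges. For discrete variables with unrestricted alphabets, we describe exactly which distributions a graph can generate, and give a polynomial-time graphical criterion for distributional equivalence, which strictly refines Markov equivalence. We then give an algorithm that is sound and complete for the finer class, under a faithfulness condition that we prove holds on an open dense set. It finds every causal adjacency of a variable affected by an intervention. If each variable is the sole target of some intervention, it recovers the whole causal DAG, whatever the selection structure.

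## 1 Introduction

An experiment usually begins by deciding who takes part. Dai et al. (2025) showed that augmented DAGs misdescribe data collected in this way, and introduced the *interventional twin graph* instead. Their three theorems give the conditional independences (CIs) and invariances that this graph implies, a criterion for two models to imply the same ones, and the soundness of a discovery algorithm, CDIS. They conjecture that CDIS is complete.

One might expect a complete algorithm of this kind to extract everything the data contain. It does not. Every model is Markov equivalent to one with no causal edges among the ancestors of the selection (Lemma 1). In a trial that enrolls patients with a disease, this hides all causal relations among the causes of that disease. Yet such edges can be visible in a pair of $2\times2$ tables (Example 1). Constraints beyond CI have been studied for observational selection (Lauritzen, 1999; Armen and Evans, 2018) and for selection after treatment (Carey et al., 2025). Those results do not cover the present setting; see Appendix B.

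**Contributions:** We show what Markov equivalence misses (§2). We give a Markov property that is necessary and sufficient (Theorem 1), and a graphical criterion for distributional equivalence (Theorem 2), in §3. We give an algorithm that is sound and complete for this equivalence on generic distributions (Theorem 3, §4). These results sharpen the three theorems of Dai et al. in turn. We assume no functional form, but we do assume discrete variables and, for Theorem 3, an extended faithfulness condition. Proofs are in Appendix A.

## 2 Motivation

### 2.1 Revisiting Interventions on a Selected Population

Let $\mathcal G$ be a DAG on $V\cup S$, where $V=[D]$ indexes the observed variables. The selection variables $S_j$ are childless and have parents in $V$. Write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. A vertex counts as its own ancestor and descendant. Let $\mathcal I=(I^{(0)},\dots,I^{(K)})$ be the intervention targets, with $I^{(0)}=\varnothing$.

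A structural model for the *pair* $(\mathcal G,\mathcal I)$ has independent noises $\epsilon_v$ and equations

$$X^*_v=f_v(X^*_{\mathrm{pa}(v)},\epsilon_v),\qquad X^{(k)}_v=f^{(k)}_v(X^{(k)}_{\mathrm{pa}(v)},\epsilon_v),$$

where $f_v^{(k)}=f_v$ for $v\notin I^{(k)}$. Selection depends on the *baseline* values $X^*$:

$$\Pr(S=\mathbf 1\mid\epsilon)=\prod_j\varphi_j(X^*_{\mathrm{pa}(S_j)}),\qquad 0\le\varphi_j\le 1,\qquad \Pr(S=\mathbf 1)>0.$$

In regime $k$ we observe $p^{(k)}$, the law of $X^{(k)}$ given $S=\mathbf 1$. This is the model behind the twin graph.

Throughout, each mechanism takes finitely many values in $\mathbb N$. We do not bound their number or require positivity, and a value may occur only among unselected individuals. Let $\mathcal P(\mathcal G,\mathcal I)$ be the set of resulting tuples $p=(p^{(0)},\dots,p^{(K)})$, with the total variation topology.

Define the *ancestrally selected* set, the *affected* sets and the *pseudo-targets* by

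$$A=V\cap\mathrm{an}(S),\qquad F_k=V\cap\mathrm{de}(I^{(k)}),\qquad T_k=I^{(k)}\cup(F_k\cap A).$$

The set $T_k$ consists of the neighbors of the intervention indicator in Lemma 5 of Dai et al. A *face* is a subset of some $\mathrm{pa}(S_j)$, or of some $\mathrm{fa}(v)$ with $v\in A$. Two distinct vertices are *linked* if they form a face. Two pairs are *Markov equivalent* if their twin graphs imply the same CIs within regimes and the same invariances of conditional distributions between regimes $0$ and $k$.

### 2.2 How Markov Equivalence Loses Causal Edges

**Lemma 1 (What can CIs and invariances see?).** *The Markov equivalence class of a pair is determined by $A$, the links, the sets $T_k$, and the edges into $V\setminus A$. In particular, every pair is Markov equivalent to one with no edges inside $A$.*

**Example 1.** Compare $1\to S_1\leftarrow2$ with $2\to1$, each with one intervention on $\{1\}$. They are Markov equivalent (Dai et al., Example 4). In the first graph, $\epsilon_1$ is independent of $(X_2,S_1)$ given $X_1^*$. Hence, for some kernel $q$,

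$$p^{(1)}(x_1\mid x_2)=\sum_{x_1^*}q(x_1\mid x_1^*)\,p^{(0)}(x_1^*\mid x_2).$$

For binary data, the gap between $p(X_1=1\mid X_2=0)$ and $p(X_1=1\mid X_2=1)$ therefore cannot grow. If these probabilities move from $(0.4,0.6)$ to $(0.2,0.9)$, the first graph is refuted, while the second fits. ∎

### 2.3 Why the Distributions Say More

Selection makes noises dependent only through the baseline values, and the control arm shows us the law of those values. An intervention can pass this dependence on or degrade it. Creating further dependence requires causal edges. The next section makes this precise for arbitrary graphs.

## 3 The Exact Model of Selection and Intervention

We define the objects to be compared (§3.1), derive their Markov properties (§3.2), and characterize their equivalence (§3.3).

### 3.1 Schemes and Distributional Equivalence

Since targets are unknown, we group together target collections with the same pseudo-targets. Put

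$$\overline{\mathcal P}(\mathcal G,\mathcal I)=\mathcal P\big(\mathcal G,(\varnothing,T_1,\dots,T_K)\big).$$

This is the union of $\mathcal P(\mathcal G,\mathcal I')$ over all $\mathcal I'$ with these pseudo-targets.

**Definition 1 (Distributional equivalence).** Two pairs are *distributionally equivalent* if $\overline{\mathcal P}(\mathcal G,\mathcal I)=\overline{\mathcal P}(\mathcal H,\mathcal J)$.

**Definition 2 (Scheme).** A *scheme* $\Gamma$ consists of:

- a DAG on $V$ and a set $A\subseteq V$;
- a family of subsets of $A$, called *faces*, which is closed under subsets and contains $\mathrm{fa}(v)$ for every $v\in A$;
- sets $T_1,\dots,T_K\subseteq V$ such that every child in $A$ of a member of $T_k$ lies in $T_k$.

For a scheme, put $F_k=\mathrm{de}(T_k)$, so that $F_k\cap A=T_k\cap A$. Let $N=V\setminus\bigcup_kF_k$, and call the vertices outside $N$ *affected*. A vertex is *private* if it lies in exactly one maximal face. *Adjacent* refers to the DAG. Within $A$, adjacent vertices are linked, but linked vertices need not be adjacent.

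Every pair has a scheme, by §2.1. Conversely, every scheme comes from a pair: take targets $T_k$ and one selection variable per maximal face.

### 3.2 The Markov Properties

**Theorem 1 (Exact Markov property).** *A tuple of finitely supported distributions belongs to $\overline{\mathcal P}(\mathcal G,\mathcal I)$ if and only if the following hold.*

*(a) $p^{(0)}(x_A)=\prod_{L\text{ face}}\psi_L(x_L)$ for nonnegative functions $\psi_L$.*

*(b) For each $k\ge1$ there are kernels $q_v^k$, equal to $\mathbb 1(x_v=x_v^*)$ when $v\notin F_k$, such that*

$$p^{(k)}(x_A)=\sum_{x_A^*}p^{(0)}(x_A^*)\prod_{v\in A}q_v^k(x_v\mid x_{\mathrm{pa}(v)},x^*_{\mathrm{fa}(v)}).$$

*(c) For each $k\ge0$ there are kernels $\kappa^k_v$, with $\kappa_v^k=\kappa_v^0$ when $v\notin T_k$, such that*

$$p^{(k)}(x)=p^{(k)}(x_A)\prod_{v\notin A}\kappa_v^k(x_v\mid x_{\mathrm{pa}(v)}).$$

These conditions depend only on the scheme, so we write $\mathcal P(\Gamma)$ for the set they define. We now extract two kinds of testable consequences.

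Let $L\subseteq V$ with $|L|\ge2$. We say that $L$ *vanishes* if, for some $R$ with $L\subseteq R\subseteq V$, the marginal of $p^{(0)}$ on $R$ has no $L$-way interaction:

$$\prod_{J\subseteq L,\ |J|\text{ even}}p^{(0)}(x'_J,x_{R\setminus J})=\prod_{J\subseteq L,\ |J|\text{ odd}}p^{(0)}(x'_J,x_{R\setminus J})\quad\text{for all }x,x'.\tag{1}$$

For $|L|=2$ this is an ordinary CI. An *interaction set* of $\Gamma$ is a face, or a set $L$ with $v\in L\subseteq\mathrm{fa}(v)$ for some $v$.

**Lemma 2 (Which interactions vanish?).** *For $p\in\mathcal P(\Gamma)$, every set of size at least two that is not an interaction set vanishes.*

The second kind limits how often two nonadjacent variables can agree on one of many values. Fix $k\ge1$, vertices $t\ne m$, a vertex $i$, and $Y\subseteq V$. Choose a nonempty finite set $\Sigma\subset\mathbb N$, a set $\Phi\subseteq\mathbb N$, and $\theta\in[0,1]$. Choose disjoint sets $E_1,\dots,E_n\subseteq\mathbb N$ and disjoint sets $E'_1,\dots,E'_n\subseteq\mathbb N$. Define the events

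$$M_r=\{X_t\in E_r,\ X_m\in E'_r\},\qquad M=\bigcup_rM_r\cap\{X_v\in\Sigma\text{ for all }v\ne t,m\},$$

$$O=\{X_v\notin\Sigma\text{ for some }v\ne t\}.$$

The *agreement constraint* $\mathrm{Agr}_k(t,m,i,Y)$ states that, for all such choices,

$$\begin{aligned}p^{(k)}(M,\,X_i\in\Phi)\le{}&\theta\,p^{(k)}(X_i\in\Phi)+\sum_z\Big[p^{(0)}(O,\,X_{V\setminus Y}=z)-\theta\,p^{(0)}(X_{V\setminus Y}=z)\Big]_+\\&+|\Sigma|^{2D}\max_r\sqrt{p^{(k)}(M_r)}.\end{aligned}\tag{2}$$

**Lemma 3 (How much can nonadjacent variables agree?).** *If $t,m$ are nonadjacent and $Y\cap\mathrm{an}(i)=\varnothing$, then every $p\in\mathcal P(\Gamma)$ satisfies $\mathrm{Agr}_k(t,m,i,Y)$.*

Informally, such agreement must be inherited from a baseline in $O$. The variable $X_i$ cannot signal that the baseline was in $O$ if this is visible only in $Y$.

Call $\{t,m\}$ *certified* if $\mathrm{Agr}_k(t,m,m,\varnothing)$ or $\mathrm{Agr}_k(m,t,t,\varnothing)$ fails for some $k$. By Lemma 3, a certified pair is joined by a causal edge. This conclusion needs no faithfulness assumption.

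### 3.3 Graphical Criteria for Distributional Equivalence

Some selection leaves no trace in the distributions, and we remove it first.

**Definition 3 (Reduction).** To *reduce* a scheme, delete all edges into $N\cap A$, keeping the faces. A private vertex $v$ with maximal face $L$ is then *releasable* if

- $L\subseteq N$, or
- $L=\mathrm{fa}(v)$ and every vertex of $L\setminus N$ is private.

To *release* $v$, remove it from $A$ and from every face, and set $\mathrm{pa}(v)=L\setminus\{v\}$. Release vertices until none is releasable. The resulting scheme is *reduced*, and its set $A$ is its *core*.

A releasable vertex has no child in $A$, since such a child would lie in $L$. So each step produces a scheme. Reduction preserves $T_k$, $F_k$, and the parents of every affected vertex.

**Definition 4 (Terminal clique).** A nonempty set $Q\subseteq A$ of pairwise adjacent vertices is a *terminal clique* if some face $L$ contains every face meeting $Q$, and each vertex of $L\setminus Q$ is a parent of each vertex of $Q$.

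Let $\Gamma^+$ be the DAG of $\Gamma$ with the edges inside $A$ removed, and with new vertices $\zeta_k$ and edges $\zeta_k\to v$ for $v\in T_k\setminus A$. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.

**Lemma 4 (Which changes are invisible?).** *The set $\mathcal P(\Gamma)$ is unchanged by (i) reduction, (ii) reordering a terminal clique, provided the result is a scheme, and (iii) reversing a covered edge of $\Gamma^+$ between two vertices of $V\setminus A$.*

These changes account for all distributional equivalences.

**Theorem 2 (Graphical criteria for distributional equivalence).** *Let $\Gamma,\Gamma'$ be any reductions of the schemes of $(\mathcal G,\mathcal I)$ and $(\mathcal H,\mathcal J)$. The pairs are distributionally equivalent if and only if:*

- *(E1) $\Gamma$ and $\Gamma'$ have the same core, faces and sets $T_k$;*
- *(E2) they have the same adjacencies;*
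- *(E3) $\Gamma^+$ and $\Gamma'^+$ have the same v-structures;*
- *(E4) every core edge that they direct differently lies within a terminal clique of $\Gamma$.*

*These conditions can be checked in polynomial time, and they imply Markov equivalence. They are also necessary for $\mathcal P(\mathcal G,\mathcal I)=\mathcal P(\mathcal H,\mathcal J)$.*

**Example 2.** The pest control graph of Dai et al. is $1\to2\to3\to S_1$ with target $\{1\}$. By Lemma 1, its Markov class contains a pair with no causal edges. Its scheme has maximal faces $\{1,2\}$ and $\{2,3\}$ and is already reduced. No edge lies in a terminal clique. So every distributionally equivalent pair has exactly the causal graph $1\to2\to3$. ∎

**Example 3.** The exception in (E4) is needed. Take $1\to2\to3\to S_1$, $1\to3$ and $1\to S_2\leftarrow4$, with target $\{1\}$. The scheme is reduced and $\{2,3\}$ is a terminal clique. The edge $2\to3$ can be reversed, but the edges from $1$ to $2$ and $3$ cannot. ∎

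## 4 Algorithm: Discovery up to Distributional Equivalence

Inequivalent models can overlap, as in Example 1, so discovery needs a faithfulness condition. Directions inside the core will be read from the following configuration.

**Definition 5 (Relay).** A tuple $(t,m,i,Y)$ is a *relay* in regime $k$ if:

- $Y\subseteq A\cap F_k$ is a single vertex or a linked pair;
- $i\in A\setminus Y$ has a parent in $Y$, and $m\in Y\cup\{i\}$;
- $t\in A\setminus(Y\cup\{i\})$ is linked to a member of $Y$ and is not adjacent to $m$.

For $C\subseteq V\setminus\{v\}$, say that $v$ is *$k$-invariant given $C$* if $p^{(k)}(x_v\mid x_C)=p^{(0)}(x_v\mid x_C)$ wherever both are defined. Say that $z,v$ are *separable* in $p^{(k)}$ if $X_z\perp\!\!\!\perp X_v\mid X_C$ for some $C\subseteq V\setminus\{z,v\}$.

**Definition 6 (Full faithfulness).** A tuple is *fully faithful* to $\Gamma$ if the following hold for all $k\ge1$.

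- (F1) No interaction set vanishes.
- (F2) Distinct vertices linked to a common vertex of $F_k$ are not separable in $p^{(k)}$.
- (F3) A vertex $v$ is not $k$-invariant given $C$ if $v\in T_k$, if $v$ has a parent in $T_k\setminus C$, or if $v\in F_k$ and $C=\varnothing$.
- (F4) Every edge into an affected vertex is certified, and $\mathrm{Agr}_k(t,m,i,Y)$ fails for every relay in regime $k$.

Conditions (F2) and (F3) concern CIs and invariances, as in Dai et al. The higher-order part of (F1) and condition (F4) are additional. The whole condition is generic, including when some affected selected variables are not targets.

**Lemma 5 (Is full faithfulness typical?).** *For every pair $(\mathcal G,\mathcal I)$ and every reduction $\Gamma$ of its scheme, the tuples fully faithful to $\Gamma$ form an open dense subset of $\mathcal P(\mathcal G,\mathcal I)$.*

The algorithm has three steps and uses oracle tests.

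**Step 1. Read off changes and dependences.** Let $F_k$ be the vertices whose marginal changes in regime $k$. Let $T_k$ be those that are not $k$-invariant given any set. Find the vanishing sets and the certified pairs. Call $u,v$ *neighbors* if $\{u,v\}$ does not vanish.

**Step 2. Find the core.** Start with $R=V$. For $v\in R$, let $P$ be its set of neighbors in $R$. Call $v$ *anchored* if at least one of the following holds.

- (A1) Some $L$ with $v\in L\subseteq P\cup\{v\}$ vanishes.
- (A2) For some $k$, $P$ meets $F_k$ and $v\notin F_k$.
- (A3) The vertex $v$ is affected, and $\{u,v\}$ is uncertified for some $u\in P$.
- (A4) Some non-neighbor $z\neq v$ is not separable from $v$ in some $p^{(k)}$.
- (A5) For some $k$ and some uncertified pair $\{t,c\}\subseteq P$ with $c\in F_k$, the constraint $\mathrm{Agr}_k(t,c,c,\{v\})$ fails.

Delete unanchored vertices from $R$ one at a time until none remains. Set $A=R$. The faces are the subsets of $A$ that do not vanish.

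**Step 3. Find and orient the edges.**

*3.1. Inside $A$.* Join the certified pairs. Orient $u\to v$ if $v\in F_k$ and $u\notin F_k$ for some $k$. Then apply the following rule until nothing changes.

> Let $i,j\in A\cap F_k$ be adjacent. Let $Y=\{j\}$, or let $Y=\{j,c\}$, where $c\in A$ is linked to $j$ and $i\to c$ is already oriented. Suppose $m\in Y\cup\{i\}$, and some $t\in A\setminus(Y\cup\{i\})$ is linked to a member of $Y$ and is not adjacent to $m$. Orient $j\to i$ if $\mathrm{Agr}_k(t,m,i,Y)$ fails, and $i\to j$ otherwise.

*3.2. Outside $A$.* Build $\Gamma^+$ as follows. Join all neighbors that are not both in $A$, direct edges away from $A$, and add $\zeta_k\to v$ for $v\in T_k\setminus A$.

- For an unshielded triple $u-v-w$ in $V$ with $v\notin A$, orient $u\to v\leftarrow w$ if $\{u,v,w\}$ does not vanish.
- For adjacent $u\in T_k\setminus A$ and $v\in V\setminus(T_k\cup A)$, orient $v\to u$ if $v$ is $k$-invariant given some set not containing $u$.

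Close this graph under the rules of Meek (1995), then drop the $\zeta_k$.

The algorithm tests $O(3^D+KD^22^D)$ equality constraints and $O(KD^4)$ agreement constraints.

**Theorem 3 (Soundness and completeness).** *Let $p\in\mathcal P(\mathcal G,\mathcal I)$ be fully faithful to a reduction $\Gamma$ of the scheme of $(\mathcal G,\mathcal I)$. The algorithm returns the core, faces, pseudo-targets and adjacencies of $\Gamma$. It directs exactly the edges whose direction is shared by all reduced schemes $\Gamma'$ with $\mathcal P(\Gamma')=\mathcal P(\Gamma)$. Moreover:*

1. *At every affected variable, the returned adjacencies are exactly those of $\mathcal G$ within $V$, and every returned direction agrees with $\mathcal G$. Every core variable is ancestrally selected in $\mathcal G$.*
2. *Each edge left undirected takes both directions among reduced schemes that generate the same tuple $p$ and to which $p$ is fully faithful.*

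Thus no method based on $p$ and these assumptions can orient more. By Theorem 2, the class recovered lies inside the Markov class, so it retains everything identifiable from CIs and invariances.

**Corollary 1 (Recovering the causal DAG).** *Under the assumptions of Theorem 3, the algorithm identifies the parents of every variable that is the sole target of some regime. If this holds for all variables, it recovers the causal DAG on $V$. The targets need not be known.*

Indeed, if $I^{(k)}=\{v\}$, then $v\in F_k$ and its parents are outside $F_k$. These edges therefore have the same direction in every equivalent reduced scheme.

## 5 Conclusion and Limitations

When selection precedes intervention, the distributions identify causal relations that are invisible to Markov equivalence. We have characterized the finer equivalence and given a sound and complete algorithm for it.

The results concern discrete variables with unrestricted alphabets and no latent confounders. Genericity is topological: with a fixed small alphabet, an inequality can hold on an open set of parameters without being implied by the graph. Our density proof uses rare events with many values, and we make no claim about sample efficiency. The sufficiency part of Theorem 2 compares models at the level of pseudo-targets, so it does not classify models with prescribed direct targets. Identification for continuous variables remains open.

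## Appendix A. Proofs of Main Results

We use three published results.

- **Dai et al. (2025, Lemmas 3–6 and Theorem 2).** In the maximal ancestral graph (MAG) of the $k$-th twin graph, the indicator $\zeta$ points exactly to $T_k$. The edges among $V$ with an endpoint outside $A$ are those of $\mathcal G$. Two vertices of $A$ are adjacent exactly when a path of links joins them with interior in $F_k$. Such an edge has no arrowhead at an endpoint outside $F_k$, and it is $u\to v$ if $u\notin F_k$ and $v\in F_k$. Two pairs are Markov equivalent exactly when these MAGs have the same adjacencies and v-structures for every $k$.
- **Chickering (1995).** Two DAGs with the same skeleton and v-structures are connected by covered edge reversals that reverse only edges on which they differ.
- **Meek (1995).** Given a skeleton, its v-structures and a consistent set of required directions, Meek's four rules orient exactly the edges whose direction is common to all DAGs meeting these requirements.

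### A.1 Proof of Lemma 1

Since $F_k\cap A=T_k\cap A$, the listed data determine the MAG adjacencies and the v-structures centered outside $A$.

A v-structure centered at $v\in A$ requires $v\in F_k$, and its endpoints lie in $A\cup\{\zeta\}$. Any two MAG neighbors of $v$ in $A$ are adjacent in the MAG, by concatenating their paths through $v$. So the v-structures centered in $A$ are exactly

$$\zeta\to v\leftarrow u,\qquad v\in A\cap F_k,\quad u\in A\setminus F_k,\quad u,v\text{ adjacent in the MAG}.\tag{3}$$

These are also determined by the listed data. For the last claim, delete the edges inside $A$, use one selection variable per maximal face, and take targets $T_k$. ∎

### A.2 Proof of Theorem 1

**Necessity.** The event $\{X_A^*=x_A^*\}$ is the intersection of the independent events $\{f_v(x^*_{\mathrm{pa}(v)},\epsilon_v)=x_v^*\}$ for $v\in A$. On it, the selection probability is the constant $\prod_j\varphi_j(x^*_{\mathrm{pa}(S_j)})$. This gives (a).

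Given this event and $S=\mathbf 1$, the noises remain independent, and the law of $\epsilon_v$ depends only on $x^*_{\mathrm{fa}(v)}$. For $v\in A\cap F_k$, let $q_v^k$ be the resulting law of $f_v^{(k)}(x_{\mathrm{pa}(v)},\epsilon_v)$. Vertices outside $F_k$ keep their baseline values. This gives (b). The noises outside $A$ are independent of $(\epsilon_A,S)$, which gives (c).

**Sufficiency.** Let $\Omega$ be the finite set of values occurring in $p$. We may assume that all kernels take values in $\Omega$, since they can do otherwise only at arguments of probability zero. Group the factors in (a) into one factor $\psi_v$ on each $\mathrm{fa}(v)$, $v\in A$, and one factor $\varphi_j$ on each $\mathrm{pa}(S_j)$. Scale them to be at most $1$ on $\Omega$, and fix a value $\bot\notin\Omega$.

For $v\in A$, let $\epsilon_v$ contain a uniform *guess* $g_v\in\Omega^{\mathrm{fa}(v)}$ and independent auxiliary randomness. If the parents agree with the guess, $f_v$ outputs the guessed value of $v$ with probability $\psi_v(g_v)$. In all other cases it outputs $\bot$. Set $\varphi_j=0$ when an argument is $\bot$.

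Any $\bot$ in $A$ propagates to a selection variable and causes rejection. Thus, given $S=\mathbf 1$, the law of $X_A^*$ is $p^{(0)}(x_A)$, and

$$g_v=X^*_{\mathrm{fa}(v)}\quad\text{for all }v\in A.\tag{4}$$

Every $v\in A\cap F_k$ lies in $T_k$. We may therefore let $f_v^{(k)}$ sample from $q_v^k(\cdot\mid x_{\mathrm{pa}(v)},g_v)$, using auxiliary randomness not used at baseline. Outside $A$, sample from $\kappa_v^k$, keeping the baseline mechanism when $v\notin T_k$. This model generates $p$. ∎

### A.3 Proofs of Lemmas 2 and 3

**Lemma 2.** Let $L$ not be an interaction set. Fix a topological order that lists $A$ first. If $L\subseteq A$, take $R=A$. Otherwise let $R$ be the initial segment ending at the last vertex $w$ of $L$.

By (a) and (c), $p^{(0)}(x_R)$ is a product of factors, each of which omits some $\ell\in L$. In the first case this is because $L$ is not a face. In the second, $L\not\subseteq\mathrm{fa}(w)$, and all factors other than $\kappa^0_w$ omit $w$. Pairing $J$ with $J\triangle\{\ell\}$ shows that each factor contributes equally to both sides of (1). ∎

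**Lemma 3.** Put $q_v=q_v^k$ for $v\in A$ and $q_v=\kappa_v^k$ otherwise. Then

$$\pi(x^*,x)=p^{(0)}(x^*)\prod_{v\in V}q_v(x_v\mid x_{\mathrm{pa}(v)},x^*_{\mathrm{fa}(v)})$$

couples $p^{(0)}$ and $p^{(k)}$. Let $O^*$ be the event $O$ for $X^*$. The left side of (2) is at most $\pi(O^*,X_i\in\Phi)+\pi(M\setminus O^*)$.

The probability $\pi(X_i\in\Phi\mid x^*)$ depends only on $x^*_{\mathrm{an}(i)}$. So it is a function $h(x^*_{V\setminus Y})\in[0,1]$, and

$$\pi(O^*,X_i\in\Phi)-\theta\,p^{(k)}(X_i\in\Phi)=\sum_zh(z)\Big(p^{(0)}(O,X_{V\setminus Y}=z)-\theta\,p^{(0)}(X_{V\setminus Y}=z)\Big).$$

This is at most the sum in (2).

Next fix $y\in\Sigma^{V\setminus\{t,m\}}$ and $y^*\in\Sigma^{V\setminus\{t\}}$. Let

$$\pi_r=\pi\big(M_r,\ X_{V\setminus\{t,m\}}=y,\ X^*_{V\setminus\{t\}}=y^*\big).$$

Bound every kernel other than $q_t,q_m$ by $1$. Since $t,m$ are nonadjacent, we get $\pi_r\le\alpha_r\beta_r$, where, with $x^*=(x_t^*,y^*)$,

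$$\alpha_r=\sum_{x_t^*}p^{(0)}(x^*)\,q_t(E_r\mid y_{\mathrm{pa}(t)},x^*_{\mathrm{fa}(t)}),\qquad \beta_r=q_m(E'_r\mid y_{\mathrm{pa}(m)},y^*_{\mathrm{fa}(m)}).$$

Both sequences sum to at most $1$. By Cauchy–Schwarz, $\sum_r\sqrt{\pi_r}\le1$. Since $\pi_r\le p^{(k)}(M_r)$, it follows that $\sum_r\pi_r\le\max_r\sqrt{p^{(k)}(M_r)}$. Summing over the at most $|\Sigma|^{2D}$ choices of $(y,y^*)$ bounds $\pi(M\setminus O^*)$ by the last term of (2). ∎

### A.4 Proof of Lemma 4

Suppose $W$ consists of private vertices with the same maximal face $L$. Every face is then contained in $L$ or disjoint from $W$, so (a) gives

$$X_W^*\perp\!\!\!\perp X^*_{A\setminus L}\mid X^*_{L\setminus W}.\tag{5}$$

**(i)** Edges into $N\cap A$ play no part in (a)–(c), so they can be deleted. Now let $v$ be releasable with maximal face $L$. Put $P=L\setminus\{v\}$ and $A'=A\setminus\{v\}$.

Condition (a) on $A$ is equivalent to (a) on $A'$ together with

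$$p^{(0)}(x_A)=p^{(0)}(x_{A'})\,\kappa_v^0(x_v\mid x_P)$$

for some kernel $\kappa_v^0$. Assume this, and fix $k$. Since $v$ has no child in $A$, condition (b) on $A$ implies (b) on $A'$.

If $v\notin F_k$, then $L\cap F_k=\varnothing$, so $x_L=x_L^*$ in (b). Hence (b) on $A$ is equivalent to (b) on $A'$ together with $p^{(k)}(x_A)=p^{(k)}(x_{A'})\kappa_v^0(x_v\mid x_P)$, as required.

If $v\in F_k$, then $v\in T_k$ and $L=\mathrm{fa}(v)$. Any kernel $\kappa_v^k$ is an admissible $q_v^k$, which gives one inclusion. For the other, apply (5) to $W=L\cap F_k$. The kernels of $W$ involve only vertices of $L$, those of $A\setminus L$ involve no vertex of $W$, and $L\setminus W$ keeps its baseline values. So $X_W\perp\!\!\!\perp X_{A\setminus L}\mid X_{L\setminus W}$ in $p^{(k)}$. Hence $X_v\perp\!\!\!\perp X_{A\setminus L}\mid X_P$, which supplies $\kappa_v^k$.

**(ii)** Let $Q$ be terminal with face $L$. Only (b) involves its order. Fix $k$ and put $W=Q\cap T_k$. In either order, no vertex of $A\setminus W$ has a parent in $W$, and the parents outside $W$ of each member of $W$ are exactly $L\setminus W$. Summing out $x_W^*$ using (5) turns (b) into

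$$p^{(k)}(x_A)=\sum_{x^*_{A\setminus W}}p^{(0)}(x^*_{A\setminus W})\,\rho(x_W\mid x_{L\setminus W},x^*_{L\setminus W})\prod_{v\in A\setminus W}q_v^k$$

for some kernel $\rho$. Conversely, the chain rule factors any such $\rho$ into admissible kernels in either order.

**(iii)** The endpoints $u,v$ have the same other parents and belong to the same sets $T_k$. The product $\kappa_u^k\kappa_v^k$ is a kernel for $(x_u,x_v)$ given those parents, and it is the same in all regimes that do not target them. Factor it in the other order. ∎

### A.5 Proof of Lemma 5

Full faithfulness consists of finitely many requirements. Each says that some instance of an equality, or of a weak inequality, between continuous functions of $p$ fails. So each defines an open set, and it suffices to show that each is dense.

**A marked model.** Let $A_0\supseteq A$ be the ancestrally selected set of $\mathcal G$. Fix $k$ and $\eta\in(0,1]$. Fix a baseline law that factorizes over the faces of $\mathcal G$ and has all variables outside $A_0$ equal to $0$. Fix functions $h_v$ of $x_{\mathrm{fa}(v)}$ for $v\in A_0$.

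Realize the baseline law as in A.2, and attach a binary *mark* to each variable's *value*. A variable is marked if one of its parents is. In regime $k$, each member of $I^{(k)}$ also marks itself independently with probability $\eta$. Unmarked variables use their baseline mechanism, a marked $v\in A_0$ takes the value $h_v(g_v)$, and values outside $A_0$ stay $0$.

Only the mechanisms of $I^{(k)}$ differ between regimes, so this is a model for $(\mathcal G,\mathcal I)$. Unmarked variables keep their baseline values. By (4), marked variables in $A_0$ take the values $h_v(X^*_{\mathrm{fa}(v)})$. The marks are independent of the baseline. In regime $k$, all of $F_k$ is marked with probability at least $\eta^D$, and nothing is marked with probability at least $1-D\eta$.

**For (F1)–(F3), one witness suffices.** Put two structural models on a common finite alphabet. Parametrize each by the functions $\varphi_j$ and, for each $v$, the joint law of the response functions $(f_v^{(k)}(\cdot,\epsilon_v))_k$. Interpolate these parameters linearly in $\lambda\in[0,1]$. Every intermediate model has positive selection probability, and its observed probabilities are continuous rational functions of $\lambda$. A polynomial identity that fails at $\lambda=1$ therefore fails for all small $\lambda>0$. Equation (1), CIs and invariances are families of polynomial identities. So it suffices to exhibit one violating tuple in $\mathcal P(\mathcal G,\mathcal I)$ for each requirement.

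*(F1).* For an interaction set $L$, let $X_L$ be uniform on binary vectors of even weight, and let all other variables be $0$. This law satisfies (a) and (c) for $\Gamma$. By Theorem 1 and Lemma 4, $\mathcal G$ generates it as a baseline, and we use the same mechanisms in every regime. For any $R\supseteq L$, equation (1) fails at $x=\mathbf 0$, $x'=\mathbf 1$.

*(F2).* Let $z,v$ be linked to $u\in F_k$. Use the marked model with $\eta=1$. At baseline, let $z,u,v$ share one fair bit, with all other values $0$. Let $h_z,h_v$ return their own vertex's baseline value, and let every other $h$ be $0$. In regime $k$, the variables $z,v$ share a fair bit and all others are constant.

*(F3).* Variables not mentioned below are constant, and selection variables not mentioned always accept. For $v\in F_k$, change a constant at a target and copy it along a directed path to $v$. This changes the marginal of $v$.

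For $u\in T_k$, we construct a model in which $u$ is not $k$-invariant given any set. If $u\in I^{(k)}$, change its constant value. Otherwise $\mathcal G$ has a path

$$v_0\to\dots\to v_r\to u\to w_1\to\dots\to w_s\to S_j,\qquad v_0\in I^{(k)},\quad r,s\ge0.$$

Let $v_0$ be a fair bit that the intervention flips, and copy it to $v_1,\dots,v_r$. Let $X_u=X_{v_r}\oplus\epsilon_u$, with $\epsilon_u$ a fair bit. The intervention then flips $X_u$. Set $\varphi_j(x)=(1+x)/2$, where $x$ is the value of the last observed vertex on the path.

If $s=0$, the odds of $X_u=1$ change from $2$ to $1/2$.

If $s\ge1$, let $\epsilon_{w_1}=(\omega_0,\omega_1)$ be independent bits with $\Pr(\omega_x=1)=(1+x)/3$. Set $X_{w_1}=\omega_{X_u}$ and copy it to $w_2,\dots,w_s$. Write $\psi(w\mid x)=\Pr(\omega_x=w)$ and $\sigma(x)=\sum_w\psi(w\mid x)\varphi_j(w)$, so that $\sigma(0)\ne\sigma(1)$. The laws of $(X_u,X_{w_1})$ are

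$$p^{(0)}(x,w)\propto\psi(w\mid x)\varphi_j(w),\qquad p^{(k)}(x,w)\propto\sigma(1-x)\psi(w\mid x).$$

The odds of $X_u=1$ change both marginally and given $w$.

In both cases, the bit carried by $v_0,\dots,v_r$ is fair and independent of the remaining variables in each regime. Hence $u$ is not $k$-invariant given any set.

Finally, let $v\notin T_k$ have a parent $u\in T_k\setminus C$. Since $v$ is affected, $u\to v$ is an edge of $\mathcal G$ and $v\notin A_0$. So $v$ is unused in the construction for $u$. Letting $X_v=X_u$ violates invariance given $C$.

**Density of (F4).** Fix $p\in\mathcal P(\mathcal G,\mathcal I)$ and a small $\eta>0$. Let $U$ be $0$ with probability $1-\eta$, and otherwise uniform on $\{2,\dots,n+1\}$. We first build an auxiliary model.

*For an edge $t\to m$ with $m\in F_k$,* use the marks above with no selection. The value of $t$ is $U$ in every regime. The value of $m$ is that of $t$ if $m$ is marked, and $0$ otherwise. All other values are $0$. Set $i=m$, $Y=\varnothing$ and $\theta=0$.

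*For a relay $(t,m,i,Y)$,* set $\theta=\eta^D/2$ and use the marked model. At baseline, $t$ has value $U$. With probability $\theta$, independently of $U$, all of $Y$ has value $U$. All remaining values are $0$. This law factorizes along the path of links through $t$ and $Y$. Let $B$ be the event that $Y$ has nonzero baseline values, so $\Pr(B)=\eta\theta$. Let $h_t$ return the baseline value of $t$, and let $h_m$ return the common baseline value of $Y$. If $i\ne m$, let $h_i=\mathbb 1_B$. All other $h$ are $0$. These choices are possible because $\mathrm{fa}(m)$ and $\mathrm{fa}(i)$ meet $Y$.

Now run the auxiliary model independently alongside a model for $p$, multiplying their selection functions. Each variable becomes a triple (old value, new value, mark). Encode triples injectively in $\mathbb N$, sending $(x,0,\text{unmarked})$ to $x$. The result lies in $\mathcal P(\mathcal G,\mathcal I)$ and is within $(D+1)\eta$ of $p$ in every regime, for all $n$.

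Let $\Sigma$ encode the triples with new value $0$ or $1$. Its size does not depend on $n$. Let $\Phi$ encode those with nonzero new value, and let $E_r=E'_r$ encode those with new value $r+1$. The last term of (2) is at most $|\Sigma|^{2D}n^{-1/2}$.

In the edge case, $O$ has baseline probability zero. The first two terms on the right of (2) are zero, while the left side is at least $\eta^{D+1}$.

In the relay case, $O$ coincides with $B$ at baseline. Its conditional probability given $X^*_{V\setminus Y}$ is $0$ or $\theta$, so the sum in (2) is zero. The event $X_i\in\Phi$ implies $B$. Conversely, if $B$ holds and all of $F_k$ is marked, then $M$ holds and $X_i\in\Phi$. So the left side exceeds the first term on the right by at least

$$\eta^D\cdot\eta\theta-\theta\cdot\eta\theta=\eta\theta^2>0.$$

In both cases (2) fails for large $n$. Since $\eta$ is arbitrary, density follows. ∎

### A.6 What the Algorithm Recovers

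**Lemma 6.** *Let $\Gamma$ be reduced, and let $p\in\mathcal P(\Gamma)$ be fully faithful to it. The algorithm recovers the core, faces, sets $T_k$ and adjacencies of $\Gamma$, and the v-structures of $\Gamma^+$. Every direction it returns is correct. Every core edge left undirected lies in a terminal clique, and its endpoints belong to the same sets $F_k$.*

*Proof.* **Step 1.** A vertex outside $F_k$ keeps its marginal. A vertex of $F_k\setminus T_k$ is outside $A$, so it is $k$-invariant given its parents. With (F3), this shows that $F_k$ and $T_k$ are recovered.

By Lemma 2 and (F1), the nonvanishing sets are the interaction sets. In particular, neighbors are exactly the pairs that are linked or adjacent, and the nonvanishing subsets of $A$ are the faces. By Lemma 3 and (F4), a pair with an affected endpoint is certified exactly when it is adjacent.

**Step 2 does not stop early.** Suppose $R\supsetneq A$. Fix a topological order listing $A$ first, and let $v$ be the last vertex of $R$. Then $v\notin A$ and $P\subseteq\mathrm{pa}(v)$. So (A1)–(A3) fail.

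If $z$ is not a neighbor of $v$, the later of $z,v$ is outside $A$. By (c), its parents separate the two in every regime, so (A4) fails. Finally, $v\notin\mathrm{an}(c)$ for $c\in P$, so (A5) fails by Lemma 3. Thus $v$ is unanchored.

**Step 2 never deletes a core vertex.** Suppose $R\supseteq A$ and $v\in A$ is unanchored. Let $L$ consist of $v$ and the vertices linked to it. Since (A1) fails, $L$ is a face, so $v$ is private with maximal face $L$.

If $v\in N$, failure of (A2) gives $L\subseteq N$, making $v$ releasable. So $v$ is affected. Since (A3) fails, $v$ is adjacent to all of $L\setminus\{v\}$.

If some $u\in L\setminus N$ were linked to a vertex $z\notin L$, then (F2) applied to $z,v$ would give (A4). So every vertex of $L\setminus N$ is private.

If $v$ has no child in $A$, then $L=\mathrm{fa}(v)$ and $v$ is releasable. Otherwise let $c$ be its last child in $A$. This vertex is affected, hence private. A child of $c$ in $A$ would lie in $L$ and be a later child of $v$, so there is none. As $c$ is not releasable, $L\neq\mathrm{fa}(c)$. Hence some $t\in L\setminus\{v,c\}$ is not adjacent to $c$. For any $k$ with $v\in F_k$, the tuple $(t,c,c,\{v\})$ is a relay. Then (F4) gives (A5), a contradiction.

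Thus Step 2 returns $A$.

**Step 3.1.** Every core edge has an affected head, so the adjacencies are correct. The orientations based on $F_k$ are correct because $F_k$ is closed under descendants. In the displayed rule, if $j\to i$ then $(t,m,i,Y)$ is a relay, and the constraint fails. If $i\to j$ then $Y$ consists of children of $i$, and the constraint holds by Lemma 3. So the rule is correct.

Suppose the edge $i\to j$ remains undirected. Its endpoints belong to the same sets $F_k$; fix one containing both. The rule with a one-element $Y$ applies in neither role. So every other vertex linked to $j$ is adjacent to $i$, and vice versa.

Because adjacency implies linkage, there is therefore one set $L$ that is the closed neighborhood in $A$ of both $i$ and $j$, under both adjacency and linkage. Let $Q\subseteq L\cap F_k$ consist of $i$ and its children in $A$. Take $c\in Q\setminus\{i,j\}$.

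- Suppose $c$ is linked to some $t\notin L$. The rule for $(i,c)$, with $Y=\{c\}$ and $m=i$, orients $i\to c$. The rule for $(i,j)$ then applies with $Y=\{j,c\}$ and $m=i$.
- Suppose $c$ is not adjacent to some $t\in L\setminus\{c\}$. Then $t\ne i,j$. The rule for $(c,i)$, with $Y=\{i\}$ and $m=c$, orients $i\to c$. The rule for $(i,j)$ then applies with $Y=\{j,c\}$ and $m=c$.

Both cases contradict our assumption. So each member of $Q$ is adjacent to all other vertices of $L$ and is linked to nothing outside $L$. The vertices of $L\setminus Q$ are parents of $i$, hence, by acyclicity, of all of $Q$. The last member of $Q$ has family $L$, so $L$ is a face. Thus $Q$ is a terminal clique.

**Step 3.2.** The skeleton of $\Gamma^+$ is correct by Step 1, and the edges out of $A$ and the $\zeta_k$ are correctly directed. An unshielded triple $u-v-w$ in $V$ with $v\notin A$ is an interaction set exactly when $u\to v\leftarrow w$.

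For the second rule, if $v\to u$ then $v$ is $k$-invariant given $\mathrm{pa}(v)$, which omits $u$. If $u\to v$, then (F3) excludes every such set. So the v-structures involving $\zeta_k$ are also found. Meek's rules are sound. ∎

### A.7 Proof of Theorem 2

**Sufficiency.** Assume (E1)–(E4). Terminal cliques with different faces $L$ are disjoint. Those with the same face are nested, since otherwise two vertices would be parents of each other. So the maximal terminal cliques are disjoint.

Reorder them one at a time to agree with $\Gamma'$. Each intermediate graph is acyclic, since no edge of $A$ leaves a terminal clique. It is a scheme, because the condition on $T_k$ concerns single edges and holds in both $\Gamma$ and $\Gamma'$. By (E4), the core edges now agree.

By (E1)–(E3) and Chickering's theorem, the remaining differences are removed by covered reversals in $\Gamma^+$. These lie within $V\setminus A$, because $A$ and the $\zeta_k$ have no parents in either augmented graph. Theorem 1 and Lemma 4 give distributional equivalence.

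**Necessity.** Suppose $\mathcal P(\mathcal G,\mathcal I)=\mathcal P(\mathcal H,\mathcal J)$. By Lemma 5, this set contains a tuple fully faithful to both $\Gamma$ and $\Gamma'$, since two open dense subsets intersect. Lemma 6 applies to both schemes for the same run of the algorithm, and yields (E1)–(E4). Applying this argument to the pairs with targets $T_k$ covers distributional equivalence.

**Markov equivalence.** By Lemma 1, the Markov class depends only on the scheme, and not on its edges inside $A$.

Consider releasing $v$ with maximal face $L$. Its MAG neighbors in $A$ are $L\setminus\{v\}$ in every regime, because all affected vertices of $L$ are private. A path of links through $v$ can bypass $v$. So release preserves MAG adjacencies.

Both before and after release, the v-structures centered at $v$ are $\zeta\to v\leftarrow u$ with $v\in F_k$ and $u\in L\setminus F_k$. No v-structure of the form (3) has $v$ as an endpoint, since $v\notin F_k$ implies $L\cap F_k=\varnothing$. All other v-structures are unchanged. So reduction preserves the Markov class.

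Finally, (E1) and (E2) give the same MAG adjacencies and the same v-structures (3). A MAG v-structure centered outside $A$ is a v-structure of the augmented graph, so it is shared by (E3).

**Running time.** Store only the maximal faces. There are at most $D+|S|$, release does not increase their number, and there are at most $D$ releases. An edge $i\to j$ lies in a terminal clique exactly when $i$ and its children in $A$ form one. All conditions can thus be checked in polynomial time. ∎

### A.8 Proof of Theorem 3

We first show that moves (ii) and (iii) of Lemma 4 preserve the requirements (F1)–(F4). Both preserve $A$, the faces, the adjacencies and the sets $T_k$ and $F_k$. This settles (F2).

For (F1), interaction sets contributed by vertices of $A$ are faces. Those contributed by the endpoints of a covered edge $u\to v$ are the subsets of $\mathrm{fa}(v)$ that meet $\{u,v\}$, and reversal preserves this collection. For (F3), neither move reverses an edge between $T_k$ and its complement.

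For (F4), we need only check that a relay survives the reordering of a terminal clique $Q$ with face $L$. The only issue arises when $i\in Q$ and $Y$ meets $Q$. Then $Y\subseteq L$. If $Y\subseteq Q$, we would have $t\in L$ and $m\in Q$, making $t,m$ adjacent. So $Y$ meets $L\setminus Q$, and $i$ has a parent in $Y$ in every order.

By the proof of Theorem 2, these moves connect all reduced schemes with the same model. Hence $p$ is fully faithful to each of them, and Lemma 6 shows that the output is correct for each. Reduction preserves the edges into affected vertices and only shrinks $A$. Every edge at an affected vertex has an affected head, so item 1 follows.

For item 2, first let a core edge $i\to j$ be left undirected. It lies in a terminal clique $Q$, and $i,j$ belong to the same sets $F_k$. The same is true of every vertex between them in the order of $Q$. So exchanging the positions of $i$ and $j$ gives a scheme. It is reduced: only edges between affected vertices change, and if a member of $Q$ became releasable, the last member of $Q$ would have been releasable before.

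If an edge outside the core is left undirected, Meek's theorem gives a DAG with the opposite direction, with the skeleton and v-structures of $\Gamma^+$, and with no edges into $A$ or the $\zeta_k$. Together with the unchanged core, it defines a reduced scheme.

In both cases (E1)–(E4) hold. So the new scheme generates $p$, and $p$ is fully faithful to it. ∎

## Appendix B. Related Work

**Selection before intervention.** The model, the pseudo-targets and the Markov equivalence theory are due to Dai et al. (2025). The graphs in Examples 1 and 2 are theirs. Outside the core, our criterion is the augmented-DAG criterion for soft interventions of Yang et al. (2018), with the core treated as exogenous.

**Selection in observational data.** Lauritzen (1999) showed that selection can generate any hierarchical model. Armen and Evans (2018) showed that a selected Bayesian network lies in a hierarchical model, and studied further constraints for fixed state spaces. Theorem 1(a) is this factorization. It is exact here because unselected individuals may take additional values.

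**Selection after intervention.** Luo et al. (2025) and Hou et al. (2026) use MAGs to study selection applied to the post-intervention values. Carey et al. (2025) are closest to us in aim. They characterize indistinguishability beyond CI, with latent variables, by reducing graphs to a canonical form. In their setting selection follows intervention, and the experimenter can observe and intervene on every visible variable. Here selection comes first, and the data consist of finitely many unpaired regimes with unknown targets.

**Proof techniques.** Our interaction sets extend the support of the characteristic imset (Studený et al., 2010). Release resembles the Graham reduction of hypergraphs. Deriving an inequality from a missing edge by controlling the values of the other variables follows the idea of e-separation (Evans, 2012; Finkelstein et al., 2021). Inequality (2) also uses the control arm to bound hidden dependence and to test ancestry. The open dense notion of typical faithfulness, and its proof by interpolation for equality constraints, follow Boeken et al. (2024).
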